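# NEAR-OPTIMAL DIMENSION-FREE PROJECTION COUNTS FOR NONCONVEX MINIMIZATION OVER AN INTERSECTION OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in high dimension and up to logarithmic factors, how many projections are needed to find an approximate stationary point of a nonconvex function with Lipschitz continuous gradient over the bounded, nonempty intersection of $p\ge2$ closed convex sets in $\mathbb R^n$. Each set is known only through its own projection. With no constraint qualification, a simplex gradient method uses $O(n\varepsilon^{-2})$ function values and $\tilde O(p\varepsilon^{-5/2})$ projections to find a point that is within $\varepsilon$ of every set and has Frank–Wolfe gap at most $\varepsilon$. Randomization lowers the count to $\tilde O(p\varepsilon^{-2}+\sqrt p\,\varepsilon^{-5/2})$. If the intersection contains a known ball of fixed radius, the method needs only feasible evaluations. It then reaches a projected gradient of norm $\varepsilon$ with $\tilde O(p\varepsilon^{-3})$ projections, or $\tilde O(p\varepsilon^{-8/3}+\sqrt p\,\varepsilon^{-3})$ with randomization. We prove matching lower bounds. In sufficiently high dimension they hold for all deterministic, respectively randomized, algorithms that evaluate the objective, or even its gradient, polynomially many times in a fixed ball around the feasible set.

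**Key words.** Derivative-free Optimization, Convex Constrained Optimization, Simplex Gradient, Dykstra's Algorithm, Oracle Complexity, Randomized Algorithms

## 1. Introduction.

This paper concerns the problem

$$\begin{array}{rl}\text{minimize}&f(x)\\ \text{subject to}&x\in\Omega=\Omega_1\cap\dots\cap\Omega_p,\end{array}\tag{1.1}$$

where $f$ is smooth, possibly nonconvex, and available through its values. The sets $\Omega_i\subset\mathbb R^n$ are closed and convex. We can project onto each of them, but not onto $\Omega$.

Custódio, Krulikovski, and Raydan [8] solve (1.1) by combining direct search with spectral projected simplex gradient steps, each of which calls Dykstra's algorithm [5]. As in [4], their analysis relies only on the convergence of this inner process, so the number of individual projections is left open. Complexity bounds for convex constrained Derivative-free Optimization (DFO), such as [10], take the projection onto $\Omega$ as given. We ask how many individual projections the best possible method needs.

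Several neighboring questions have been studied. For a single set, deterministic methods need $\Theta(\varepsilon^{-2})$ projections, even when $f$ is known [9]. For two sets, three-operator splitting reduces the infeasibility and the Frank–Wolfe gap to $\varepsilon$ in $O(\varepsilon^{-3})$ iterations [20]. Under Slater's condition, penalty methods for convex functional constraints attain $\tilde O(\varepsilon^{-5/2})$ [12]. Lower bounds for linear constraints, in terms of a condition number, appear in [13, 17]. The exponents $5/2$ and $3$ were recently shown to be optimal for deterministic first-order methods in nonconvex–concave minimax optimization [15]; see also [19, 21]. For convex objectives, intersections are treated in [11], and the value of randomization is known for sums [18] and maxima [7] of functions. To our knowledge, tight bounds for (1.1) with many sets, or with randomization, have not been published.

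Table 1 summarizes our answer for problems normalized as in Section 2. There $d(x)$ is the largest distance from $x$ to one of the sets, $\chi(x)$ is the Frank–Wolfe gap, and $\pi(x)$ is the norm of the projected gradient, the measure used in [8].

TABLE 1. *Optimal number of projections, up to logarithmic factors, for $p\ge2$, small $\varepsilon$, $0<\eta\le\varepsilon$, and $\kappa\ge4$. The lower bounds are for large $n$ and polynomially many evaluations.*

| Assumption | Target | Deterministic | Randomized |
|---|---|---|---|
| $\Omega\ne\emptyset$ | $d(x)\le\eta$, $\chi(x)\le\varepsilon$ | $p\varepsilon^{-3/2}\eta^{-1}$ | $p\varepsilon^{-4/3}\eta^{-2/3}+\sqrt p\,\varepsilon^{-3/2}\eta^{-1}$ |
| $B(0;1/\kappa)\subset\Omega$ | $x\in\Omega$, $\chi(x)\le\varepsilon$ | $p\kappa\varepsilon^{-5/2}$ | $p\kappa^{2/3}\varepsilon^{-2}+\sqrt p\,\kappa\varepsilon^{-5/2}$ |
| $B(0;1/\kappa)\subset\Omega$ | $x\in\Omega$, $\pi(x)\le\varepsilon$ | $p\kappa\varepsilon^{-3}$ | $p\kappa^{2/3}\varepsilon^{-8/3}+\sqrt p\,\kappa\varepsilon^{-3}$ |

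One method attains all the entries with $O(n\varepsilon^{-2})$ function values. It smooths the largest distance [14], computes steps in the spirit of methods of centers [16], and solves its subproblems with the algorithms of [3, 7]. For $\eta=\varepsilon$, the first row improves the exponent $3$ of [20] to $5/2$ without any regularity assumption.

The lower bounds are the main part of the work. We borrow nonconvex chains from [6], paths of linear constraints from [13, 17], and random rotations and assignments from [7, 18]. These tools leave a difficulty. An interior ball bounds the total size of the multipliers, and this budget must be shared by about $\varepsilon^{-2}$ links. If too many links carry a multiplier, spurious stationary points appear. We overcome this with objectives in which the force on old links fades at a prescribed rate. A related device, which selects the last active coordinate, is used in [1].

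Section 2 fixes the model. The algorithm is described in Section 3 and analyzed in Section 4. Section 5 proves the lower bounds and the main theorem, and Section 6 discusses consequences and limitations.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B(x;r)$ for a closed ball, $P_X$ for the projection onto $X$, and $d(x)=\max_i\operatorname{dist}(x,\Omega_i)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The symbol $\tilde O$ hides powers of logarithms of the parameters, but no dependence on $n$.

## 2. Preliminaries.

### 2.1. Problem class and criticality measures.

The first hypothesis is always in force. A bounded problem with Lipschitz continuous gradient can be brought to this form by adding an enclosing ball to the list of sets and rescaling.

*Hypothesis* 2.1. We have $p\ge2$, $\Omega\ne\emptyset$, and $\Omega_1\subset B(0;1)$. On $B(0;2)$, $\|\nabla f\|\le1$ and $\nabla f$ is $1$-Lipschitz.

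The second is used only where stated.

*Hypothesis* 2.2. $B(0;1/\kappa)\subset\Omega$ for a known $\kappa\ge1$.

An algorithm makes two kinds of calls. An *evaluation* returns $f(x)$ at a chosen $x\in B(0;2)$. A *projection* returns $P_{\Omega_i}(y)$ for a chosen $i$ and $y\in\mathbb R^n$. The calls and the output are arbitrary measurable functions of the earlier answers and, for a randomized algorithm, of a random seed.

The two measures in Table 1 are

$$\chi(x)=\max_{y\in\Omega}\nabla f(x)^\top(x-y),\qquad \pi(x)=\|P_\Omega(x-\nabla f(x))-x\|.$$

If $d(x_k)\to0$ and $\limsup\chi(x_k)\le0$, then every limit point of $\{x_k\}$ is feasible and stationary, by continuity. The following notion interpolates between the two measures.

DEFINITION 2.3. *A point $x\in B(0;2)$ is $(\varepsilon,\gamma)$-critical if*
$$\nabla f(x)^\top(x-y)\le\varepsilon\|x-y\|+\gamma\quad\text{for all }y\in\Omega.$$

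LEMMA 2.4. *Let $x\in\Omega$.*

1. *If $\chi(x)\le\varepsilon$, then $x$ is $(\varepsilon,\varepsilon)$-critical. If $x$ is $(\varepsilon,\varepsilon)$-critical, then $\chi(x)\le3\varepsilon$.*
2. *If $\pi(x)\le\varepsilon$, then $x$ is within $\varepsilon$ of a feasible $(2\varepsilon,0)$-critical point. If $x$ is $(\varepsilon,\varepsilon^2)$-critical, then $\pi(x)\le2\varepsilon$.*
3. *Under Hypothesis 2.2, $\operatorname{dist}(y,\Omega)\le\kappa\,d(y)$ for all $y\in\mathbb R^n$.*

*Proof.* The first item holds because $\Omega$ has diameter at most $2$. For the second, $x^+=P_\Omega(x-\nabla f(x))$ satisfies
$$\nabla f(x)^\top(x^+-y)\le(x^+-x)^\top(y-x^+)\quad\text{for all }y\in\Omega.$$
Since $\nabla f$ is $1$-Lipschitz, $x^+$ is $(2\pi(x),0)$-critical. Taking $y=x$ gives $\pi(x)^2\le\nabla f(x)^\top(x-x^+)$. At an $(\varepsilon,\varepsilon^2)$-critical point this is at most $\varepsilon\pi(x)+\varepsilon^2$, so $\pi(x)\le2\varepsilon$.

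For the third item, $y'=y/(1+\kappa d(y))$ is, for each $i$, a convex combination of $P_{\Omega_i}(y)$ and a point of $B(0;1/\kappa)$. Thus $y'\in\Omega$, and $\|y-y'\|=\kappa d(y)\|y'\|\le\kappa d(y)$. ∎

All our bounds will be expressed through

$$\mathcal N_{\rm det}=\frac{p\sqrt\gamma}{\varepsilon^2\eta},\qquad \mathcal N_{\rm rand}=\frac1{\varepsilon^2}\left[p\Big(\frac\varepsilon\eta\Big)^{2/3}+\frac{\sqrt{p\gamma}}\eta\right].\tag{2.1}$$

### 2.2. Minimizing a smoothed maximum.

We use the following known results.

THEOREM 2.5. *Let $\phi_1,\dots,\phi_p:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz, with $(L^2/\mu)$-Lipschitz gradients, and let $\phi=\mu\log\sum_ie^{\phi_i/\mu}$. Let $x\in\mathbb R^n$, $r\ge\mu/L$, and $0<\alpha\le Lr$. A point $y$ with $\phi(y)\le\min_{B(x;r)}\phi+\alpha$ can be found with the following numbers of computations of a pair $(\phi_i,\nabla\phi_i)$:*

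1. *$O(pLr/\sqrt{\mu\alpha})$, deterministically;*
2. *$\tilde O\big(p(Lr/\mu)^{2/3}+\sqrt p\,Lr/\sqrt{\mu\alpha}\big)$, with probability at least $1-\vartheta$, the dependence on $1/\vartheta$ being logarithmic.*

The first item is the accelerated projected gradient bound [3, Theorem 4.4], since $\nabla\phi$ is $(2L^2/\mu)$-Lipschitz. The second combines two results of [7]. Theorem 1 there reduces the task to $\tilde O((Lr/\mu)^{2/3})$ regularized problems on balls of radius $\mu/L$, whose regularization parameters satisfy $\sum_j\lambda_j^{-1/2}=\tilde O(r/\sqrt\alpha)$. Corollary 2 there solves the $j$th problem at cost $\tilde O(p+\sqrt p\,L/\sqrt{\lambda_j\mu})$.

## 3. The simplex gradient approach.

Fix parameters with $\varepsilon^2\le\gamma\le\varepsilon\le1$ and $0<\eta\le\gamma$. The algorithm requires the next hypothesis, which is no restriction when $\gamma=\varepsilon$.

*Hypothesis* 3.1. Either $\gamma=\varepsilon$, or $d(x)\le\eta$ implies $\operatorname{dist}(x,\Omega)\le\gamma$.

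Set
$$\bar\eta=\frac\eta{4\log(2p)},\qquad D=\frac{32\gamma}\eta,\qquad\alpha=\frac{\varepsilon^2}{32},\qquad\delta=\min\Big\{\frac\eta2,\frac\varepsilon{4\sqrt n}\Big\}.$$

Let $\psi_i$ be the Moreau envelope of $d_i=\operatorname{dist}(\cdot,\Omega_i)$, equal to $d_i^2/(2\bar\eta)$ where $d_i\le\bar\eta$ and to $d_i-\bar\eta/2$ elsewhere. It is convex and $1$-Lipschitz, and its gradient is $(1/\bar\eta)$-Lipschitz. One projection gives both its value and its gradient. The convex function
$$S=\bar\eta\log\Big(\frac1p\sum_{i=1}^pe^{\psi_i/\bar\eta}\Big)$$
is at least $d-\bar\eta/2-\bar\eta\log p$. Hence

$$S\ge0,\qquad S=0\ \text{ on }\Omega,\qquad d\le S+\eta/4.\tag{3.1}$$

Let $q(s)=\|s\|^2$ for $\|s\|\le3$ and $q(s)=6\|s\|-9$ otherwise. This function is convex and $6$-Lipschitz, with a $2$-Lipschitz gradient. Given an iterate $x_k$ and a simplex gradient $g_k$, define
$$\begin{aligned}Q^0(y)&=D\big(S(y)-\eta/4\big)+q(y-x_k),\\ Q^1(y)&=g_k^\top(y-x_k)+D\big(S(y)-S(x_k)\big)+q(y-x_k),\end{aligned}$$
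and $Q^u=uQ^1+(1-u)Q^0$ for $u\in[0,1]$. The difference $Q^1-Q^0$ is affine.

To *test* $u$ means to compute, by Theorem 2.5, a point $y^u$ with
$$Q^u(y^u)\le\min_{B(x_k;\varepsilon)}Q^u+\alpha,$$
and to stop the whole algorithm, returning $x_k$, if $Q^u(y^u)>-3\alpha$.

---

**Algorithm 1.** A simplex gradient method with individual projections.

**Initialization**

Apply Theorem 2.5 to $S$ on $B(0;1)$ to obtain $x_0$ with $S(x_0)\le\eta/4$.

**For** $k=0,1,2,\dots$

1. **Poll step:** Evaluate $f$ at $x_k\pm\delta e_j$, $j=1,\dots,n$. Form the simplex gradient $g_k$, with entries $[f(x_k+\delta e_j)-f(x_k-\delta e_j)]/(2\delta)$.
2. **Bisection step:** Test $u_-=0$ and $u_+=1$. While $u_+-u_->\alpha/20$, test the midpoint $u$, and set $u_-=u$ if $Q^0(y^u)\le-3\alpha$ and $u_+=u$ otherwise.
3. **Update:** If $Q^1\le Q^0$ at $y^{u_-}$, set $x_{k+1}=y^{u_-}$. Otherwise, if $Q^1\ge Q^0$ at $y^{u_+}$, set $x_{k+1}=y^{u_+}$. Otherwise, let $x_{k+1}$ be the point of the segment $[y^{u_-},y^{u_+}]$ where $Q^1=Q^0$.

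**EndFor**

---

The model $Q^1$ enforces descent of $f+DS$, while $Q^0$ keeps the iterates near every set. Since the penalty term does not have to enforce near-feasibility by itself, its weight $D$ can stay small. This is what removes the need for a constraint qualification.

## 4. Complexity analysis.

LEMMA 4.1. *Suppose that $S(x_k)\le\eta/4$. Then $\|x_k\|\le3/2$, the poll points satisfy $d\le\eta$, and $\|g_k-\nabla f(x_k)\|\le\varepsilon/8$. If the algorithm does not stop at iteration $k$, then $S(x_{k+1})\le\eta/4$ and $f+DS$ decreases by at least $\alpha$.*

*Proof.* By (3.1), $d(x_k)\le\eta/2$, which gives the first two claims. Each entry of $g_k$ has error at most $\delta/2$, which gives the third. In particular, $\|g_k\|\le2$.

Since $D\eta/4=8\gamma\le8$, we have $Q^u(y)\ge4\|y-x_k\|-17$. Every point $y^u$ that passes its test therefore lies in $B(x_k;5)$, where $|Q^1-Q^0|\le20$.

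The bisection maintains $Q^0(y^{u_-})\le-3\alpha$ and $Q^1(y^{u_+})\le-3\alpha$. When it ends, $Q^{u_-}\le-2\alpha$ at both points, and hence on the segment joining them. In each case of Step 3 we obtain
$$\max\{Q^0(x_{k+1}),Q^1(x_{k+1})\}\le-2\alpha.$$
The bound on $Q^0$ gives $S(x_{k+1})\le\eta/4$. Thus $s=x_{k+1}-x_k$ has norm at most $3$, and
$$f(x_{k+1})-f(x_k)\le g_k^\top s+\tfrac\varepsilon8\|s\|+\tfrac12\|s\|^2\le g_k^\top s+q(s)+\alpha/4.$$
The bound on $Q^1$ now gives the decrease. ∎

LEMMA 4.2. *Under Hypothesis 3.1, if $S(x_k)\le\eta/4$ and the algorithm stops at iteration $k$, then $x_k$ is $(\varepsilon,\varepsilon^2)$-critical.*

*Proof.* Stopping implies that $Q^u>-4\alpha=-\varepsilon^2/8$ on $B(x_k;\varepsilon)$ for some $u$. Suppose that $x_k$ is not critical. We reach a contradiction by finding a point of this ball where both $Q^0$ and $Q^1$ are at most $-\varepsilon^2/8$.

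There is $w\in\Omega$, at distance $\ell\in(0,3]$ from $x_k$, with $g_k^\top(x_k-w)\ge\frac78\varepsilon\ell+\varepsilon^2$. Let $\lambda=\min\{1,\varepsilon/(2\ell)\}\ge\varepsilon/6$ and $z=x_k+\lambda(w-x_k)$. Then $\|z-x_k\|\le\varepsilon/2$, and $S(z)\le(1-\lambda)S(x_k)$ by convexity. Since $\lambda=1$ or $\lambda\ell=\varepsilon/2$,
$$Q^1(z)\le-\tfrac38\varepsilon\lambda\ell-\lambda\varepsilon^2\le-\varepsilon^2/8.$$
If $\gamma=\varepsilon$, then $Q^0(z)\le-8\gamma\lambda+\varepsilon^2/4\le-\varepsilon^2$. If $S(x_k)\le\eta/8$, then $Q^0(z)\le-4\gamma+\varepsilon^2/4\le-\varepsilon^2$.

In the remaining case, $S(x_k)>\eta/8$ and $\operatorname{dist}(x_k,\Omega)\le\gamma$. Take instead $z=x_k+(\varepsilon^2/\gamma)(P_\Omega(x_k)-x_k)$. Then $\|z-x_k\|\le\varepsilon^2$ and $D(S(z)-S(x_k))\le-4\varepsilon^2$. Both $Q^0(z)$ and $Q^1(z)$ are at most $2\varepsilon^2-4\varepsilon^2+\varepsilon^4\le-\varepsilon^2$. ∎

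THEOREM 4.3. *Let $\varepsilon^2\le\gamma\le\varepsilon\le1$ and $0<\eta\le\gamma$. Under Hypotheses 2.1 and 3.1, Algorithm 1 returns an $(\varepsilon,\varepsilon^2)$-critical point $x$ with $d(x)\le\eta$. It makes $O(n\varepsilon^{-2})$ evaluations, all at points where $d\le\eta$. The deterministic version uses $\tilde O(\mathcal N_{\rm det})$ projections. The randomized version reaches the same conclusions with probability at least $3/4$, using $\tilde O(\mathcal N_{\rm rand})$ projections.*

*Proof.* Along the iterates, $f$ varies by at most $3$ and $0\le DS\le8$. By Lemma 4.1, at most $11/\alpha$ iterations are completed, and Lemma 4.2 applies to the output.

Each iteration makes $O(\log(2/\varepsilon))$ tests. Up to an additive constant, $Q^u$ is the function $\phi$ of Theorem 2.5 for
$$\phi_i(y)=u\,g_k^\top(y-x_k)+q(y-x_k)+D\psi_i(y),\qquad\mu=D\bar\eta.$$
Since $D\ge32$, we can take $L=2D$ and $r=\varepsilon$. Then $Lr/\mu=\tilde O(\varepsilon/\eta)$ and $Lr/\sqrt{\mu\alpha}=\tilde O(\sqrt\gamma/\eta)$, which gives (2.1).

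The initialization uses $L=r=1$, $\mu=\bar\eta$, and accuracy $\eta/4$. Its cost, $\tilde O(p/\eta)$ or $\tilde O(p\eta^{-2/3}+\sqrt p/\eta)$, is within the stated bounds. In the randomized version we choose $\vartheta$ so that all subproblems are solved correctly with probability at least $3/4$, and abort if the budget is exceeded. ∎

COROLLARY 4.4. *Let $\varepsilon^2\le\gamma\le\varepsilon\le1$. Under Hypotheses 2.1 and 2.2, a feasible $(\varepsilon,\gamma)$-critical point can be found with $O(n\varepsilon^{-2})$ evaluations, all in $\Omega$. The projection counts and the success probability are those of Theorem 4.3 with $\eta=\gamma/\kappa$.*

*Proof.* Let $\theta=\gamma/4$. Apply Theorem 4.3 to the sets $(1-\theta)\Omega_i$, with $(\varepsilon/2,\theta,\theta/\kappa)$ in place of $(\varepsilon,\gamma,\eta)$. A projection onto a scaled set costs one original projection, and Hypothesis 3.1 follows by scaling item 3 of Lemma 2.4. The output and the evaluation points are feasible because $(1-\theta)\Omega_i+B(0;\theta/\kappa)\subset\Omega_i$. For $y\in\Omega$, comparison with $(1-\theta)y$ gives
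$$\nabla f(x)^\top(x-y)\le\tfrac\varepsilon2(\|x-y\|+\theta)+\tfrac{\varepsilon^2}4+\theta\le\varepsilon\|x-y\|+\gamma.\qquad∎$$

## 5. Lower bounds.

Until Theorem 5.7, we fix $p\ge2$, $\kappa\ge4$, $\varepsilon^2\le\gamma\le\varepsilon\le\varepsilon_0$, and $\eta=\gamma/\kappa$. Let $c_0=1/100$. For absolute constants $C_0\ge1$ and $c_1>0$, chosen below, set
$$R=\frac{c_0}{C_0\varepsilon},\qquad m=\max\Big\{1,\frac{R\gamma}\varepsilon\Big\},\qquad\Gamma=\frac{\kappa R}{16},\qquad N=\lfloor c_1R^2\rfloor.$$
The absolute constant $\varepsilon_0$ is chosen last, so that $R$ is as large as needed. Using $m\le\gamma/\varepsilon^2$, we have

$$m\le R\le4\Gamma,\qquad N\ge\frac c{\varepsilon^2},\qquad\frac\Gamma m\ge\frac{c\,\varepsilon}\eta,\qquad\frac\Gamma{\sqrt m}\ge\frac{c\sqrt\gamma}\eta.\tag{5.1}$$

### 5.1. Chains of constraints.

Let $K$ be an integer with $1\le K\le\Gamma$, and put $T=NK$ and $\tau=c_0/(\Gamma T)$. We write points as $(x,t)\in\mathbb R^{n-1}\times\mathbb R$. Given a matrix $U$ with $N(K+1)$ orthonormal columns, the *chain coordinates* of $x$ are $z=U^\top x$. They are indexed as $z_{i,j}$, with $1\le i\le N$ and $0\le j\le K$. The ends of link $i$ are $a_i=z_{i,0}$ and $b_i=z_{i,K}$, and we put $b_0=2$.

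Let $\omega_0=\omega_K=K^{-1/2}$ and $\omega_j=1$ otherwise. Define a matrix $A$ with $T$ rows by
$$(Az)_{i,j}=\omega_{j-1}z_{i,j-1}-\omega_jz_{i,j},\qquad1\le j\le K.$$
Then $\|A\|\le2$ and

$$\omega_jz_{i,j}=\frac{b_i}{\sqrt K}+\sum_{l>j}(Az)_{i,l}.\tag{5.2}$$

Let $v_i$ be the vector in the range of $U$ whose chain coordinates are $1/(\sqrt K\omega_j)$ on link $i$ and zero elsewhere. The $v_i$ are orthogonal, $\|v_i\|^2\le3$, and $AU^\top v_i=0$. Both end coordinates of $v_i$ equal $1$.

Number the rows $\ell=1,\dots,T$ lexicographically. Row $\ell$ is assigned to a nonempty set of indices $I_\ell\subset\{1,\dots,p\}$. For $k=1,\dots,p$, define the convex function
$$V_k(x)=\Big(\sum_{\ell:\,k\in I_\ell}\max\{0,(Az)_\ell-\tau\}^2\Big)^{1/2}.$$
This is the *one-sided* version. The *two-sided* version has $|(Az)_\ell|$ in place of $(Az)_\ell$. Put $V=\max_kV_k$ and
$$\widehat\Omega_k=\{(x,t):\ \|x\|\le R,\ |t|\le R,\ \tfrac\kappa8V_k(x)\le t+R\}.$$

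The objective is
$$\hat f(x,t)=F(x)+Rt,\qquad F(x)=\tfrac\iota2\|x\|^2-G(a,b),\qquad\iota\in\{0,1\}.$$
We call $G$ *admissible* if it has the following two properties.

1. $\|\nabla G(0)\|$ and $\sup\|\nabla^2G\|$ are bounded by an absolute constant.
2. For each $i$, $G$ does not depend on $b_i,a_{i+1},b_{i+1},\dots,a_N,b_N$ as long as all of these lie in $(-\frac12,\frac12)$.

The actual problem is given by $f(y)=\hat f(2Ry)/(C_0R^2)$ and $\Omega_k=\widehat\Omega_k/(2R)$. For admissible $G$ it satisfies Hypothesis 2.1 once $C_0$ is large enough. It also satisfies Hypothesis 2.2, since on $B(0;2R/\kappa)$ we have $\frac\kappa8V_k(x)\le\frac\kappa4\|x\|\le R/2\le t+R$. We work in the variables $(x,t)$, and call a point *critical* if it corresponds to a feasible $(\varepsilon,\gamma)$-critical point.

LEMMA 5.1. *If $(x,t)$ is critical, then for every $x'$ with $\|x'\|\le R$ and $V(x')=0$,*

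$$\nabla F(x)^\top(x-x')+\Gamma V(x)\le c_0(\|x-x'\|+m).\tag{5.3}$$

*Proof.* The point $(x',-R)$ is feasible. After rescaling, Definition 2.3 gives
$$\nabla F(x)^\top(x-x')+R(t+R)\le c_0\big(\|x-x'\|+(t+R)+m\big).$$
Now use $t+R\ge\frac\kappa8V(x)$ and $R-c_0\ge R/2$. ∎

The next lemma shows that reaching the end of the chain costs about $p$ projections per row. We may assume that outputs lie in $B(0;4R)$, since other points are far from the feasible set.

LEMMA 5.2. *Let $G$ be admissible, $M\ge1$, and $n\ge(\kappa/\varepsilon)^C\log(2pM)$. Consider an algorithm that makes at most $M$ evaluations, each also returning the gradient, and at most $pT/96$ projections. The following hold for either version of the sets.*

1. *There are $U$ and singletons $I_\ell$ for which the output has $|b_N|\le1/2$ with probability at least $3/4$.*
2. *If the algorithm is deterministic, there are $U$ and sets $I_\ell$ with $|I_\ell|\ge p/6$ for which the output has $|b_N|\le1/2$.*

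*Proof.* Draw $U$ uniformly at random. Form two disjoint classes of $p'=\lfloor p/2\rfloor\ge p/3$ indices. Odd rows will be assigned within the first class and even rows within the second.

We run the algorithm against a simulated oracle that goes through stages $\ell=1,\dots,T$. Row $\ell$ involves two consecutive columns of $U$. In stage $\ell$, the columns up to the first of these two are *revealed* and the others are *hidden*. Earlier rows then involve only revealed columns, and later rows only hidden ones. The column of $b_N$ is always hidden.

The stages end as follows.

* For item 1, each $I_\ell$ is drawn in advance, independently and uniformly among the singletons of its class. Stage $\ell$ ends when the set indexed by $I_\ell$ is called.
* For item 2, stage $\ell$ ends at its $\lceil p'/2\rceil$th call to the class of $\ell$. Then $I_\ell$ consists of the members of that class not called earlier in the stage, so $|I_\ell|\ge p'/2$. If the algorithm stops during stage $\ell$, we define $I_\ell$ in the same way and assign each later row to its whole class.

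A call that ends a stage is answered in the next stage. If stage $T$ ends, the simulation is abandoned. In stage $\ell$, a projection is answered using the larger set defined by rows $1,\dots,\ell-1$ only. An evaluation is answered with the hidden arguments of $G$ replaced by zero. Because the classes alternate, $k\notin I_\ell$ whenever a call to $\widehat\Omega_k$ is answered in stage $\ell$.

Consider the evaluation points, the answers to projections, and the output. There are at most $M+pT+1$ of them, each of norm at most $4R$. Fix the seed and, for item 1, the assignment. The event that a given one of these points is produced in stage $\ell$, and its value on that event, depend only on the columns revealed in stage $\ell$. Given these columns, each hidden column is uniform on the unit sphere of a subspace of dimension at least $n-1-2T$. By the spherical cap bound [2, Lemma 2.2], the probability that some point has a hidden coordinate exceeding $\tau/2$ in absolute value is at most
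$$4T(M+pT+1)\exp\Big(-\frac{(n-1-2T)\tau^2}{128R^2}\Big).$$
This is at most $1/8$, because $T$ and $R/\tau$ are bounded by fixed powers of $\kappa/\varepsilon$.

Outside this event, all simulated answers are correct. For evaluations this follows from admissibility. A simulated projection onto $\widehat\Omega_k$ in stage $\ell$ gets no contribution to $V_k$ from rows after $\ell$, and $k\notin I_\ell$. It therefore belongs to $\widehat\Omega_k$ and is the true projection. Moreover, unless the simulation is abandoned, the output has $|b_N|\le\tau/2$.

For item 2, ending all stages takes at least $p'T/2$ projections, which exceeds the budget. Some $U$ therefore has the required property.

For item 1, condition on $U$, the seed, and $I_1,\dots,I_{\ell-1}$. The calls of stage $\ell$ follow a fixed sequence until one of them hits $I_\ell$. So the stage ends within $p'/16$ projections with probability at most $1/16$. If all stages end within $p'T/32$ projections, at least $T/2$ of them end this quickly. By Markov's inequality this has probability at most $1/8$. The desired event thus has probability at least $3/4$, and averaging gives a fixed instance. ∎

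It remains to construct admissible functions for which every critical point has $|b_N|\ge1$, with $K$ as large as possible.

### 5.2. Discounted sums.

Both constructions use the following device. Its smoothness depends neither on $N$ nor on the memory length $\mu$.

LEMMA 5.3. *Let $\mu\ge1$. For $i=1,\dots,N$, let $s_i$ and $\rho_i$ be $\mathcal C^2$ functions of a separate variable $\xi_i$ ranging over $\mathbb R$ or $\mathbb R^2$. Assume that $|s_i|\le C\rho_i$ and that their first and second derivatives are bounded by $C$. Define*
$$h_i=\exp\Big(-\frac{\rho_i+\dots+\rho_N}\mu\Big),\qquad E_i=\sum_{j\le i}s_jh_j,\qquad E=E_N.$$
*Then, with $\nabla_i$ denoting the gradient in $\xi_i$,*

$$\nabla_iE=h_i\nabla s_i-\frac{E_i}\mu\nabla\rho_i,\qquad\sum_i\rho_ih_i\le\mu.\tag{5.4}$$

*Moreover, $\|\nabla_iE\|\le C$, $\|\nabla E\|\le C\sqrt\mu$, and $\|\nabla^2E\|\le C$.*

*Proof.* The gradient formula follows by differentiation. For $\lambda>0$, comparison with $\int_0^\infty e^{-\lambda u/\mu}\,du$ gives $\sum_i\rho_ih_i^\lambda\le\mu/\lambda$. Since $h_j\le h_i$ for $j\le i$,
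$$|E_i|\le Ch_i^{1/2}\sum_j\rho_jh_j^{1/2}\le C\mu h_i^{1/2}.$$
A nonnegative function $\psi$ on a Euclidean space with $\|\nabla^2\psi\|\le C$ satisfies $\|\nabla\psi\|^2\le2C\psi$. Applying this to $\rho_i$ and to $C\rho_i+s_i$ gives $\|\nabla\rho_i\|+\|\nabla s_i\|\le C\sqrt{\rho_i}$. Hence $\|\nabla_iE\|\le C\min\{1,\sqrt{\rho_ih_i}\}$, which proves both gradient bounds.

Put $u_i=\rho_i^{1/2}h_i^{1/4}$, so that $\sum_iu_i^2\le2\mu$. For $i<j$, the $(i,j)$ block of the Hessian is $-\mu^{-1}(\nabla_iE)\nabla\rho_j^\top$, of norm at most $Cu_iu_j/\mu$. The $i$th diagonal block is
$$h_i\nabla^2s_i-\frac{E_i}\mu\nabla^2\rho_i-\frac1\mu\Big(h_i\nabla s_i\nabla\rho_i^\top+\nabla\rho_i(\nabla_iE)^\top\Big),$$
of norm at most $C+Cu_i^2/\mu$. Therefore $\|\nabla^2E\|\le C+C\|u\|^2/\mu\le C$. ∎

Let $Z=\{u\in\mathbb R:1\le|u|\le2\}$. We fix three smooth functions on $\mathbb R$.

* The function $\sigma$ is even and nondecreasing on $[0,\infty)$. It equals $0$ on $[-1,1]$ and $1$ outside $(-2,2)$.
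* The function $\varphi$ is nondecreasing, with $\varphi'\ge17$ on $[-4,4]$ and $\varphi'=0$ outside $(-5,5)$.
* The function $\zeta$ is nondecreasing, with $\zeta'\ge1$ on $Z$, and $\zeta'(u)=0$ unless $\frac12<|u|<3$.

### 5.3. The first case: The term $p\varepsilon^{-2}(\varepsilon/\eta)^{2/3}$.

We use the one-sided sets and $\iota=1$. Let $E$ be given by Lemma 5.3 with
$$\mu=1,\qquad\rho_i=\sigma(b_{i-1}),\qquad s_i=\sigma(b_{i-1})\varphi(a_i),$$
and set $G=E+C_1\sum_i\zeta(b_i)$.

The derivative $\partial E/\partial b_i$ is bounded, and vanishes unless $b_i\in Z$. We choose the absolute constant $C_1$ so that $\partial G/\partial b_i\ge3$ when $b_i\in Z$. Then $G$ is admissible and all its partial derivatives lie in $[0,C]$. By (5.4),

$$\frac{\partial G}{\partial a_i}=\rho_ih_i\varphi'(a_i),\qquad\sum_i\frac{\partial G}{\partial a_i}\le C_2:=\sup\varphi'.\tag{5.5}$$

Let $K$ be the largest integer such that

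$$K^{3/2}\le\min\Big\{\frac\Gamma{2C_2},\frac\Gamma{6c_0m}\Big\}.\tag{5.6}$$

By (5.1), $K\ge1$ and $K\ge c(\varepsilon/\eta)^{2/3}$.

LEMMA 5.4. *For these choices, any $U$, and any assignment of the rows, every critical point has $|b_N|\ge1$.*

*Proof.* Let $(x,t)$ be critical, and write $\nabla F(x)=x-r$. The chain coordinates of $r$ are nonnegative and vanish in the interior of the links. Also $\|r\|\le C\sqrt N\le R/2$ if $c_1$ is small.

Let $\bar x$ be the projection of $r$ onto the cone $\mathcal K=\{x':AU^\top x'\le0\}$. Then $\|\bar x\|\le R/2$. The chain coordinates of $\bar x$ are nonnegative, since replacing negative ones by zero would give a point of $\mathcal K$ closer to $r$.

Let $w$, in the range of $U$, have chain coordinates $(K-j)/\omega_j$ on every link. All entries of $AU^\top w$ equal $1$. Thus $x-\nu w\in\mathcal K$ for $\nu=V(x)+\tau$. The projection inequality, the bound $w^\top\bar x\ge0$, and (5.5)–(5.6) give
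$$(r-\bar x)^\top(x-\bar x)\le\nu\,w^\top(r-\bar x)\le\nu\,w^\top r\le C_2K^{3/2}\nu\le\Gamma\nu/2.$$
Consequently $\nabla F(x)^\top(x-\bar x)\ge\|x-\bar x\|^2-\Gamma\nu/2$.

Apply (5.3) to $x'=\bar x+\lambda v$, where $v\in\mathcal K$, $\|v\|\le2$, and $0\le\lambda\le R/4$. Using $\Gamma\tau\le c_0$ and $c_0u-u^2\le c_0$ for all $u$, we obtain
$$\Gamma\nu/2-\lambda\nabla F(x)^\top v\le c_0(2\lambda+3m).$$
The choices $\lambda=0$ and $\lambda=R/4$ yield

$$K^{3/2}\nu\le1,\qquad\nabla F(x)^\top v\ge-14c_0>-1.\tag{5.7}$$

The column of $U$ corresponding to $b_i$ belongs to $\mathcal K$. If $b_i\in Z$, the derivative of $F$ along it is at most $2-3=-1$. By (5.7), none of $b_1,\dots,b_N$ lies in $Z$.

Suppose that $|b_N|<1$, and let $i\le N$ be the largest index with $|b_{i-1}|\ge2$. Then $|b_j|<1$ for all $j\ge i$, so $\rho_ih_i=1/e$. By (5.2) and (5.7), $\sqrt K\omega_jz_{i,j}\le2$ for all $j$. Hence $a_i\le2$ and $x^\top v_i\le a_i+3$. Considering $a_i\le-4$ and $-4<a_i\le2$ separately, we find
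$$\nabla F(x)^\top v_i\le a_i+3-\varphi'(a_i)/e\le-1.$$
This contradicts (5.7). ∎

### 5.4. The second case: The terms proportional to $\sqrt\gamma/\eta$.

We now use the two-sided sets and $\iota=0$. Let $\bar\sigma(u)=\int_0^u\sigma$, and let $E$ be given by Lemma 5.3 with
$$\mu=m,\qquad s_i=\bar\sigma(a_i)-\bar\sigma(b_i),\qquad\rho_i=\sigma(a_i)+\sigma(b_i)+\sqrt{1+s_i^2}-1.$$
The derivatives of $s_i$ and $\rho_i$ are bounded, and $|s_i|\le3\rho_i$. The latter is clear if $|s_i|\ge1$ or $\max\{|a_i|,|b_i|\}\ge2$. Otherwise it follows from $|\bar\sigma|\le\sigma$ on $[-2,2]$.

Set
$$G=H+E,\qquad H=\sum_i\sigma(b_{i-1})\varphi(a_i)+C_3\sum_i\zeta(b_i).$$
The term $E$ keeps pushing $a_i$ after $\varphi$ has saturated, and this force fades over about $m$ later links.

Define $g^H=\nabla_aH+\nabla_bH$, define $g^E$ likewise, and put $g=g^H+g^E$. Thus $g_i=-\nabla F(x)^\top v_i$. We choose the absolute constant $C_3$ so that all partial derivatives of $H$ are nonnegative and $g_i\ge1$ whenever $b_i\in Z$. Then $G$ is admissible, and Lemma 5.3 gives

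$$\|g^E\|\le C\sqrt m,\qquad\|\nabla H\|\le\|g^H\|\le\|g\|+C\sqrt m.\tag{5.8}$$

Let $\beta=\sqrt p$ for the assignments in item 1 of Lemma 5.2, and $\beta=3$ for those in item 2. In both cases, summing $V_k^2$ over $k$ gives

$$\|Az\|\le\beta V(x)+\tau\sqrt T.\tag{5.9}$$

For a large absolute constant $\Lambda$, put $K=\lfloor\Gamma/(2\beta\Lambda\sqrt m)\rfloor$.

LEMMA 5.5. *For these choices, if $K\ge1$, then every critical point has $|b_N|\ge1$.*

*Proof.* Let $(x,t)$ be critical. Put $W=\ker(AU^\top)$ and $\nu=2K\|Az\|$. Replacing each link of $x$ by $b_iv_i$ gives a point of $W$. By (5.2) and the Cauchy–Schwarz inequality,
$$\|a-b\|\le\nu,\qquad\operatorname{dist}(x,W)\le\nu.$$
By (5.9), $\Lambda\sqrt m\,\nu\le\Gamma V(x)+c_0$. Hence (5.3) implies

$$\nabla F(x)^\top(x-x')+\Lambda\sqrt m\,\nu\le c_0(\|x-x'\|+2m)\quad\text{for }x'\in W\cap B(0;R).\tag{5.10}$$

We first show that $g$ is small. Let $\hat a$ and $\hat b$ be obtained by clipping the entries of $a$ and $b$ to $[-5,5]$. The derivative of $H$ with respect to a variable outside this interval is zero. Therefore
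$$-\nabla F(x)^\top x=g^\top\hat b+\nabla_aH^\top(\hat a-\hat b)+(g^E)^\top(b-\hat b)+\nabla_aE^\top(a-b).$$
If $a_i$ and $b_i$ are both above $2$, or both below $-2$, then $s_i$ and $\rho_i$ depend locally only on $a_i-b_i$, so $g_i^E=0$. For every other $i$, $|b_i-\hat b_i|\le|a_i-b_i|$. We also have $\|\hat b\|\le5\sqrt N$ and $\|\hat a-\hat b\|\le\min\{10\sqrt N,\nu\}$. With (5.8), this gives
$$|\nabla F(x)^\top x|\le15\sqrt N\|g\|+C\sqrt m\,\nu.$$
Take $c_1$ so small that $15\sqrt N\le R/4$, and $\Lambda\ge C$. If $g\ne0$, use $x'=\frac R{2\|g\|}\sum_ig_iv_i$ in (5.10). We obtain $R\|g\|/4\le4c_0R$. Thus

$$\|g\|\le16c_0<1/2.\tag{5.11}$$

Next we show that $\nu$ is small. By (5.8) and (5.11), $\|\nabla F(x)\|\le C\sqrt m$. Taking $x'=P_W(x)$ in (5.10) gives $(\Lambda-C)\sqrt m\,\nu\le2c_0m$. For large $\Lambda$ it follows that $\nu\le\sqrt m/\Lambda$.

Finally, suppose that $|b_N|<1$. By (5.11), none of $b_1,\dots,b_N$ lies in $Z$. Let $i\le N$ be the largest index with $|b_{i-1}|\ge2$, so that $|b_j|<1$ for $j\ge i$. For these $j$, the function $\rho_j$ and its gradient vanish at $(b_j,b_j)$. Hence $\rho_j\le C(a_j-b_j)^2$, and
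$$h_i\ge e^{-C\nu^2/m}\ge e^{-C/\Lambda^2}.$$
For every $j$,
$$|s_j|\le|a_j-b_j|\max\{\sigma(a_j),\sigma(b_j)\}\le|a_j-b_j|\sqrt{\rho_j}.$$
The Cauchy–Schwarz inequality and (5.4) give $|E_i|\le\nu\sqrt m\le m/\Lambda$. Since $|b_i|<1$, we have $\partial E/\partial b_i=0$. Using (5.4) again,
$$g_i\ge\varphi'(a_i)+h_i\sigma(a_i)-C|E_i|/m\ge h_i-C/\Lambda.$$
This exceeds $1/2$ for large $\Lambda$, contradicting (5.11). ∎

### 5.5. The optimal number of projections.

THEOREM 5.6. *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $p\ge2$, $\kappa\ge4$, $\varepsilon^2\le\gamma\le\varepsilon\le\varepsilon_0$, $\eta=\gamma/\kappa$, $M\ge1$, and $n\ge(\kappa/\varepsilon)^C\log(2pM)$. Consider an algorithm that evaluates $(f,\nabla f)$ at no more than $M$ points of $B(0;2)$. Suppose that it is randomized and makes at most $c\,\mathcal N_{\rm rand}$ projections, or that it is deterministic and makes at most $c\,\mathcal N_{\rm det}$ projections.*

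*Then there is a problem satisfying Hypotheses 2.1 and 2.2 on which, with probability at least $3/4$, the output is farther than $\varepsilon$ from every feasible $(\varepsilon,\gamma)$-critical point.*

*Proof.* In the variables $(x,t)$, the distance $\varepsilon$ becomes $2R\varepsilon<1/2$. By Lemmas 5.2, 5.4, and 5.5, each construction therefore defeats algorithms that make at most $pNK/96$ projections.

For Subsection 5.3, this number is at least $c\,p\varepsilon^{-2}(\varepsilon/\eta)^{2/3}$. For Subsection 5.4, if $K\ge1$, it is at least $c\,p\sqrt\gamma/(\beta\varepsilon^2\eta)$ by (5.1). If $K=0$ there, then $\sqrt\gamma/(\beta\eta)\le C$, and the same bound follows from Subsection 5.3.

Taking $\beta=\sqrt p$ gives both terms of $\mathcal N_{\rm rand}$. Taking $\beta=3$ gives $\mathcal N_{\rm det}$. ∎

Theorem 5.6 matches Corollary 4.4, up to logarithmic factors, for every $\gamma\in[\varepsilon^2,\varepsilon]$. We can now justify Table 1.

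THEOREM 5.7. *Consider problems satisfying Hypothesis 2.1, and let $\varepsilon$ be below a suitable absolute constant. Fix a row of Table 1, with $0<\eta\le\varepsilon$ in the first row and $\kappa\ge4$ in the others.*

1. *In every dimension, the target can be reached with $O(n\varepsilon^{-2})$ evaluations and, up to logarithmic factors, the listed number of projections. The randomized method succeeds with probability at least $3/4$.*
2. *Fix a polynomial in $n$ that bounds the number of evaluations. For all sufficiently large $n$, any algorithm of the corresponding type that makes at most $c$ times the listed number of projections fails on some problem with probability at least $3/4$. This holds even if evaluations return gradients.*

*Proof.* The last two rows follow from Lemma 2.4. For the second row, use Corollary 4.4 with $(\varepsilon/3,\varepsilon/3)$ and Theorem 5.6 with $(\varepsilon,\varepsilon)$. For the third, use them with $(\varepsilon/2,\varepsilon^2/4)$ and $(2\varepsilon,4\varepsilon^2)$, respectively.

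For the first row, apply Theorem 4.3 with $(\varepsilon/4,\varepsilon/4,\eta/4)$. Hypothesis 3.1 holds automatically, and the output satisfies $\chi(x)\le3\varepsilon/4+\varepsilon^2/16\le\varepsilon$.

For the lower bound in this row, consider problems that satisfy Hypothesis 2.2 with $\kappa=4\varepsilon/\eta$. Suppose that $d(x)\le\eta$ and $\chi(x)\le\varepsilon$. By Lemma 2.4, $\hat x=P_\Omega(x)$ is within $4\varepsilon$ of $x$, and
$$\chi(\hat x)\le\chi(x)+3\|x-\hat x\|\le13\varepsilon.$$
Thus $x$ is within $13\varepsilon$ of a feasible $(13\varepsilon,13\varepsilon)$-critical point. Theorem 5.6 applies with these parameters, and with $13\varepsilon/\kappa=13\eta/4$ in place of $\eta$. ∎

## 6. Concluding remarks.

Losing the projection onto $\Omega$ leaves the usual bound of $O(n\varepsilon^{-2})$ function values intact, but it provably raises the number of projections. Randomization saves at most a factor of order $\sqrt p$, up to logarithms. The choice of stopping test also matters. For fixed $\kappa$ and $p\ge1/\varepsilon$, a small Frank–Wolfe gap costs only $\tilde O(p)$ projections per simplex gradient. A small projected gradient requires order $p\varepsilon^{-8/3}$ projections or more in total, however large $p$ is.

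Methods that visit every set once per sweep, as Dykstra's algorithm does, cannot obtain the saving. To see this, apply Theorem 5.6 to two sets and let the other sets be $\mathbb R^n$. Order $\kappa\varepsilon^{-2}\gamma^{-1/2}$ sweeps are then necessary, whatever ordering, warm starts, or acceleration are used.

The lower bounds concern high dimension and sets that are accessible only through projections. They do not apply when $n$ is small, or when explicit descriptions of boxes, balls, or half-spaces can be exploited. Removing the logarithmic factors, finding the optimal count in fixed dimension, and testing Algorithm 1 numerically are left open.

## REFERENCES

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, *Lower bounds for non-convex stochastic optimization*, Math. Program., 199 (2023), pp. 165–214.

[2] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997, pp. 1–58.

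[3] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[4] E. G. Birgin, J. M. Martínez, and M. Raydan, *Inexact spectral projected gradient methods on convex sets*, IMA J. Numer. Anal., 23 (2003), pp. 539–559.

[5] J. P. Boyle and R. L. Dykstra, *A method for finding projections onto the intersection of convex sets in Hilbert spaces*, in Advances in Order Restricted Statistical Inference, Springer, 1986, pp. 28–47.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[7] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, *Thinking inside the ball: Near-optimal minimization of the maximal loss*, arXiv:2105.01778, 2021.

[8] A. L. Custódio, E. H. M. Krulikovski, and M. Raydan, *A hybrid direct search and projected simplex gradient method for convex constrained minimization*, Optim. Methods Softw., 2024.

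[9] H. Hamaguchi, N. Marumo, and A. Takeda, *The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness*, arXiv:2612.32206, 2026.

[10] M. Hough and L. Roberts, *Model-based derivative-free methods for convex-constrained optimization*, SIAM J. Optim., 32 (2022), pp. 2552–2579.

[11] A. Kundu, F. Bach, and C. Bhattacharyya, *Convex optimization over intersection of simple sets: Improved convergence rate guarantees via an exact penalty approach*, in Proceedings of AISTATS, 2018.

[12] Q. Lin, R. Ma, and Y. Xu, *Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization*, Comput. Optim. Appl., 82 (2022), pp. 175–224.

[13] W. Liu, Q. Lin, and Y. Xu, *Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems*, arXiv:2502.17770, 2025.

[14] Y. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., 103 (2005), pp. 127–152.

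[15] S. Pan, T. Zheng, and J. Li, *Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization*, arXiv:2609.14235, 2026.

[16] O. Pironneau and E. Polak, *On the rate of convergence of certain methods of centers*, Math. Program., 2 (1972), pp. 230–257.

[17] H. Sun and M. Hong, *Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms*, IEEE Trans. Signal Process., 67 (2019), pp. 5912–5928.

[18] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Advances in Neural Information Processing Systems 29, 2016.

[19] Q. Wu, Z. Gu, and J. Yang, *Lower bounds for nonconvex-concave minimax optimization*, arXiv:2609.14233, 2026.

[20] A. Yurtsever, V. Mangalick, and S. Sra, *Three operator splitting with a nonconvex loss function*, in Proceedings of ICML, 2021.

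[21] M. Zhang, Z. Xu, and A. M.-C. So, *A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization*, arXiv:2609.17973, 2026.
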